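\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\full}{\xi_{\mathrm{F}}}

\begin{document}
\begin{center}
  \Large
  \textbf{A short proof of $D$-optimality for two-level main effects
  models with a bounded number of active factors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Freise, Holling and Schwabe determined $D$-optimal approximate
  designs for the main effects of $K$ two-level factors when the
  number of high levels has to lie between two bounds.  We give a
  simpler proof of their result, which needs neither the equivalence
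  theorem nor the inverse of an information matrix.  For narrow
  margins, an arbitrary design is symmetrised and then mixed with the
  full factorial until its information matrix is that of a design on
  the two bounds.  Neither step can decrease the determinant.  For wide
  margins, a mixture of two simple designs has the information matrix
  of the full factorial.  The reduction works for every concave
  criterion based on eigenvalues.
\end{abstract}

\section{Introduction}
Items for educational and psychological tests are often generated from
$K$ rules, each of which is switched on or off.  The effects of the
rules are estimated in a calibration experiment.  Since very easy and
very hard items are of little use there, the number of active rules is
kept between a lower bound $L$ and an upper bound $U$.

\citet{FHS} solved the resulting $D$-optimal design problem.  Their
main result has two parts.  If $(K-2L)(2U-K)<K$, the case of
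\emph{narrow margins}, only items with exactly $L$ or $U$ active rules
should be used, in explicitly given proportions.  Otherwise, for
\emph{wide margins}, the restriction causes no loss of information
compared with the full factorial design.

For narrow margins the original proof characterises the regular
invariant information matrices, computes the sensitivity function from
their inverse, and rules out the identity matrix by a variance bound.
It then applies the equivalence theorem of \citet{KW}, on both the
restricted and the unrestricted region, in a case distinction on the
shape of the sensitivity function.  We replace these steps by a single
identity, Lemma~\ref{lem:mix}.  The idea is to mix a given design with
the full factorial, although the latter violates the restriction.  For
the right proportion the mixture has the same information matrix as a
design which obeys it.  For wide margins we replace the verification of
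explicit three orbit weights by interpolation between two designs.  The
only inequalities quoted are those of Minkowski for determinants and
of the arithmetic and geometric means.

Section~\ref{sec:model} fixes the model and the notation, and
Section~\ref{sec:moments} expresses the information matrix through two
moments.  The lemma and both theorems are stated in
Section~\ref{sec:results}, and other criteria are discussed in
Section~\ref{sec:remarks}.  The proofs, including the derivation of the
optimal weight, are collected in the appendix.

Several ingredients come from earlier work.  Symmetrisation is standard
\citep[see][]{Puk}.  We use it, and evaluate the determinant, as
\citet{FHS} do; \citet{FS} extend their approach to interactions.  The
quadratic function in Section~\ref{sec:moments} is the one behind the
variance bound of \citet{BD}, which appears in the original proof.
Exchanging a design for one with the same moments and smaller support
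goes back to \citet{Garza}, and moving towards an unconstrained optimum
until a constraint becomes active is a familiar device in convex
optimisation.  A continuous relative of the problem, in dual form, asks
for the smallest ellipsoid containing the part of a ball between two
parallel hyperplanes; see \citet{KP}, \citet{Todd} and \citet{GG}.  We
do not use their results.

\section{Model, Criterion and Invariance}
\label{sec:model}
Let $K$, $L$ and $U$ be integers with $0\le L<U\le K$.  An item is a
point $\bm{x}\in\{-1,+1\}^K$, where $x_j=+1$ means that rule $j$ is
active.  Responses are uncorrelated, have equal variance, and have mean
$\bm{f}(\bm{x})^\top\bm{\beta}$, where
$\bm{f}(\bm{x})=(1,x_1,\ldots,x_K)^\top$ and $\bm{\beta}$ contains
$p=K+1$ unknown parameters.

The items with $k$ active rules form an orbit $\Orb_k$ under
permutations of the rules.  On this orbit the sum $s=x_1+\cdots+x_K$
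equals $2k-K$.  With
\begin{equation*}
  a=2L-K \quad\text{and}\quad b=2U-K
\end{equation*}
the design region is
$\X=\Orb_L\cup\cdots\cup\Orb_U=\{\bm{x}\,|\,a\le s\le b\}$.  The
margins are narrow if $-ab<K$ and wide if $-ab\ge K$.

By a design $\xi$ we mean a probability distribution on the whole cube
$\{-1,+1\}^K$, and $\E_\xi$ denotes expectation under $\xi$.  The
information matrix and the $D$-criterion are
\begin{equation*}
  \M(\xi)=\E_\xi\bigl(\bm{f}(\bm{x})\bm{f}(\bm{x})^\top\bigr)
  \quad\text{and}\quad
  \Phi(\xi)=\bigl(\det\M(\xi)\bigr)^{1/p}\,.
\end{equation*}
A design \emph{on $\X$} has its support in $\X$.  It is $D$-optimal if
it maximises $\Phi$ among all designs on $\X$.

Minkowski's inequality states that $\det^{1/p}$ is concave on the
non-negative definite $p\times p$ matrices
\citep[see][Section~7.8]{HJ}, so $\Phi$ is concave in $\xi$.  Since
$\M(\xi)$ has trace $p$, the inequality of the arithmetic and geometric
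means, applied to the eigenvalues, gives
\begin{equation}
  \label{eq:amgm}
  \Phi(\xi)\le 1\,,\quad
  \text{with equality if and only if } \M(\xi)=\I_p\,.
\end{equation}
The identity matrix $\I_p$ is attained by the full factorial design
$\full$, the uniform distribution on the cube.

A design is \emph{invariant} if permutations of the rules leave it
unchanged.  Averaging the $K!$ permuted copies of a design $\xi$ yields
an invariant design $\bar\xi$ under which $s$ has the same
distribution.  The information matrices of the copies differ only by
simultaneous permutations of rows and columns.  Hence, by concavity,
\begin{equation}
  \label{eq:sym}
  \Phi(\bar\xi)\ge\Phi(\xi)\,.
\end{equation}
We write $\nu_k$ for the uniform design on $\Orb_k$.  The invariant
designs on the two boundary orbits are
\begin{equation*}
  \eta_w=w\,\nu_L+(1-w)\,\nu_U\,,\qquad 0\le w\le 1\,.
\end{equation*}

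\section{Moments and the Information Matrix}
\label{sec:moments}
The information matrix of an invariant design has ones on the diagonal.
Its other entries are $m_1=\E(x_j)$ in the first row and column, and
$m_2=\E(x_ix_j)$, $i\ne j$, elsewhere.  (For $K=1$ put $m_2=0$.)
Summation gives
\begin{equation}
  \label{eq:moments}
  \E(s)=Km_1 \quad\text{and}\quad \E(s^2)=K+K(K-1)m_2\,.
\end{equation}
Thus the information matrix of an invariant design is determined by
$\E(s)$ and $\E(s^2)$.  It is the identity exactly when $\E(s)=0$ and
$\E(s^2)=K$.

We describe the restriction by the \emph{slack} of a design,
\begin{equation}
  \label{eq:slack}
  G(\xi)=\E_\xi\bigl((s-a)(b-s)\bigr)
  =-\E_\xi(s^2)+(a+b)\,\E_\xi(s)-ab\,.
\end{equation}
A design on $\X$ has $G(\xi)\ge0$, with equality if and only if it is
concentrated on $\Orb_L\cup\Orb_U$.  Any design with information matrix
$\I_p$ has $\E(s)=0$ and $\E(s^2)=K$, and hence the same slack as the
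full factorial,
\begin{equation}
  \label{eq:threshold}
  G(\full)=-ab-K=(K-2L)(2U-K)-K\,.
\end{equation}
This explains the threshold: the margins are narrow precisely when the
full factorial has negative slack.

\section{$D$-optimal Designs}
\label{sec:results}
For narrow margins the slack passes through zero on the way from any
design on $\X$ to the full factorial.  At that point we meet the
information matrix of a design on the boundary orbits.

\begin{lemma}
  \label{lem:mix}
  Suppose that $(K-2L)(2U-K)<K$.  Let $\xi$ be a design on $\X$ and put
  $t=G(\xi)/\bigl(G(\xi)-G(\full)\bigr)\in[0,1)$.  Then there is a
  $w\in[0,1]$ with
  \begin{equation*}
    \M(\eta_w)=(1-t)\,\M(\bar\xi)+t\,\I_p\,.
  \end{equation*}
\end{lemma}

For example, let $K=6$, $L=2$ and $U=4$, and let $\xi$ be uniform on
the $50$ points of $\X$.  Then $G(\xi)=8/5$ and $G(\full)=-2$, so
$t=4/9$.  Mixing keeps $m_1=0$ and shrinks $m_2$ from $-3/25$ to
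$-1/15$, which is its value under $\eta_{1/2}$.

Moving towards $\I_p$ cannot decrease the determinant, so only the
weight $w$ remains to be chosen.  This gives Theorem~1 of \citet{FHS},
together with the necessity of the support and the weights.

\begin{theorem}
  \label{thm:narrow}
  Suppose that $(K-2L)(2U-K)<K$.  Put
  \begin{equation*}
    A=L(K-L)\,,\quad B=U(K-U)\,,\quad \delta=A-B=(U-L)(L+U-K)\,.
  \end{equation*}
  Define $w^*=1/2$ for $L+U=K$ and
  \begin{equation}
    \label{eq:weight}
    w^*=\frac{K\delta-2B+\sqrt{K^2\delta^2+4AB}}{2(K+1)\delta}
  \end{equation}
  for $L+U\ne K$.  Then $0<w^*<1$, and $\eta_{w^*}$ is $D$-optimal.
  Moreover, every $D$-optimal design gives total weight $w^*$ to
  $\Orb_L$ and $1-w^*$ to $\Orb_U$.
\end{theorem}

The remaining case is their Theorem~2.

\begin{theorem}
  \label{thm:wide}
  Suppose that $(K-2L)(2U-K)\ge K$.  Then some invariant design on $\X$
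  has information matrix $\I_p$, and the $D$-optimal designs are
  exactly the designs on $\X$ with this information matrix.  In
  particular, for invariant designs on $\X$, $D$-optimality is
  equivalent to $m_1=m_2=0$.
\end{theorem}

The design in the proof is $\alpha\eta+(1-\alpha)\gamma$, with
\begin{equation}
  \label{eq:two}
  \eta=\eta_{b/(b-a)}
  \quad\text{and}\quad
  \gamma=\tfrac12\bigl(\nu_{\lfloor K/2\rfloor}
                       +\nu_{\lceil K/2\rceil}\bigr)\,.
\end{equation}
The value of $\alpha$ is not needed, but can be read off: it is
$K/(-ab)$ for even $K$ and $(K-1)/(-ab-1)$ for odd $K\ge3$.  For even
$K$ this is the three orbit design of \citet{FHS}.  For odd $K$ it uses
at most four orbits.

\section{Concluding Remarks}
\label{sec:remarks}
Lemma~\ref{lem:mix} does not refer to a criterion, so it can also be
used beyond $D$-optimality.  Let $\Psi$ be a real-valued concave
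function of a non-negative definite matrix which depends only on the
eigenvalues.  The $A$-, $E$- and Kiefer's $\Phi_q$-criteria, written as
information functions \citep{Puk}, are of this kind.  The diagonal
matrices formed from the $p$ cyclic rearrangements of the eigenvalues
of $\M(\xi)$ have average $\I_p$.  Hence
$\Psi(\M(\xi))\le\Psi(\I_p)$, by the averaging argument of
\citet{Kiefer}.  For wide margins the designs of
Theorem~\ref{thm:wide} are therefore $\Psi$-optimal, as \citet{FHS}
note for the criteria just named.  For narrow margins the lemma and the
argument for \eqref{eq:sym} give
\begin{equation*}
  \Psi(\M(\eta_w))\ge(1-t)\,\Psi(\M(\xi))+t\,\Psi(\I_p)
  \ge\Psi(\M(\xi))\,.
\end{equation*}
As $w$ does not depend on $\Psi$, one design on the boundary orbits is
at least as good as $\xi$ for all these criteria simultaneously.  Only
the optimal weight has to be found separately for each of them.

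\section*{Appendix: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:mix}]
  The design $\zeta=(1-t)\bar\xi+t\full$ is invariant, and
  $G(\zeta)=0$ by the choice of $t$.  By \eqref{eq:slack} the mean
  $\mu=\E_\zeta(s)$ satisfies
  \begin{equation*}
    (\mu-a)(b-\mu)=G(\zeta)+\Var_\zeta(s)\ge0\,,
  \end{equation*}
  so $\mu=wa+(1-w)b$ for some $w\in[0,1]$.  Now $\zeta$ and $\eta_w$
  both have $\E(s)=\mu$ and slack zero.  They thus have the same
  $\E(s^2)$ by \eqref{eq:slack}, and the same information matrix by
  \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
  For any design $\xi$ on $\X$, Lemma~\ref{lem:mix}, concavity,
  \eqref{eq:sym} and \eqref{eq:amgm} give
  \begin{equation*}
    \Phi(\eta_w)\ge(1-t)\,\Phi(\xi)+t\ge\Phi(\xi)\,.
  \end{equation*}
  Here $\Phi(\xi)<1$, because $G(\xi)\ge0>G(\full)$ excludes
  $\M(\xi)=\I_p$.  So the last inequality is strict unless $t=0$, that
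  is, unless $\xi$ is concentrated on $\Orb_L\cup\Orb_U$.  In that case
  $\bar\xi=\eta_w$ with $w=\xi(\Orb_L)$.  All assertions therefore
  follow once $w^*$ is shown to lie in $(0,1)$ and to be the only
  maximiser of $\det\M(\eta_w)$.

  Narrow margins exclude $(L,U)=(0,K)$, so $K\ge2$ and $A+B>0$.  Taking
  the Schur complement of the first entry shows that $\det\M(\eta_w)$
  is the determinant of the covariance matrix of $\bm{x}$.  This matrix
  is $(1-m_2)\I_K+(m_2-m_1^2)\bm{1}\bm{1}^\top$, where $\bm{1}$ is the
  vector of ones.  By \eqref{eq:moments} its eigenvalues on $\bm{1}$
  and on the orthogonal complement of $\bm{1}$ are
  \begin{equation*}
    \frac{\Var(s)}{K}=\frac{(b-a)^2\,w(1-w)}{K}
    \quad\text{and}\quad
    \frac{\E(K^2-s^2)}{K(K-1)}=\frac{4\,(wA+(1-w)B)}{K(K-1)}\,.
  \end{equation*}
  Hence we have to maximise $h(w)=w(1-w)(B+\delta w)^{K-1}$, which
  vanishes at $0$ and $1$ and is positive in between.  Its derivative
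  is $(B+\delta w)^{K-2}\,r(w)$, where
  \begin{equation*}
    r(w)=B+(K\delta-2B)\,w-(K+1)\delta\,w^2\,.
  \end{equation*}
  A maximiser exists, and any maximiser $w$ lies in $(0,1)$ and
  satisfies $r(w)=0$ and $r'(w)\le0$.  For $\delta=0$ this forces
  $w=1/2$.  For $\delta\ne0$ the quadratic $r$ has discriminant
  $K^2\delta^2+4AB$, which is the square of its slope at a root.
  Therefore
  \begin{equation*}
    K\delta-2B-2(K+1)\delta\,w=r'(w)=-\sqrt{K^2\delta^2+4AB}\,,
  \end{equation*}
  which is \eqref{eq:weight}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
  From $-ab\ge K$ we get $a<0<b$, that is, $L<K/2<U$.  So $\eta$ and
  $\gamma$ in \eqref{eq:two} are invariant designs on $\X$, and both
  have $\E(s)=0$.  Since $|s|\le1$ under $\gamma$ and $G(\eta)=0$,
  \begin{equation*}
    \E_\gamma(s^2)\le 1\le K\le -ab=\E_\eta(s^2)\,.
  \end{equation*}
  Some mixture of the two therefore has $\E(s)=0$ and $\E(s^2)=K$.  Its
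  information matrix is $\I_p$ by \eqref{eq:moments}, and
  \eqref{eq:amgm} yields the remaining assertions.
\end{proof}

\end{document}
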